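# On the limit of primal-dual dynamics for sign-constrained least-norm problems: a sharp threshold for PSPACE-hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*— For smooth strongly convex problems with linear equality constraints, the primal-dual gradient flow converges to the projection of its initial state onto the set of equilibria. We ask what can replace this formula when that set is not affine, and we answer the question for least-norm problems with equality and sign constraints. The projection is computable in polynomial time and misses the limit by at most $R$, the initial distance to the equilibria. We prove that, for every fixed $\alpha<1$, locating the limit within distance $\alpha R$ is PSPACE-hard. Thus, unless P = PSPACE, no polynomial-time rule has a better worst-case constant than the projection, even though the flow is nonexpansive. The hard instances have constraint matrices of exponentially large norm. When the sign-constrained variables start at zero, we also show that accuracy $\alpha R$ is attainable in time polynomial in the input size, $1/\alpha$, and the largest singular value of the constraint matrix.**

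***Index Terms*— Computational complexity, equilibrium selection, gradient flow dynamics, primal-dual methods.**

## I. Introduction

We consider least-norm problems with equality and sign constraints,

$$\begin{aligned}\underset{x}{\text{minimize}}\;\;&\tfrac12\|x-p\|^2\\ \text{subject to}\;\;&Ex-q=0,\quad x\in\mathcal X\end{aligned}\tag{1}$$

where $E\in\mathbb R^{m\times n}$ and $\mathcal X=\{x\,|\,x_i\ge0 \text{ for } i\in I\}$ for a given index set $I$. The Lagrangian $\mathcal L(x;y)=\frac12\|x-p\|^2+\langle y,Ex-q\rangle$, with $x\in\mathcal X$, generates the primal-dual gradient flow

$$\begin{aligned}\dot x&\in p-x-E^Ty-\mathcal N_{\mathcal X}(x)\\ \dot y&=Ex-q\end{aligned}\tag{2}$$

where $\mathcal N_{\mathcal X}$ is the normal cone. The minimizer of (1) is unique, but the multiplier need not be. Our subject is the multiplier that (2) selects.

Dynamics of this type go back to [1], and their asymptotic and exponential stability have been studied extensively [2]–[4]. Ozaslan and Jovanović [5] identified the limit for smooth strongly convex objectives. In that case the equilibria form an affine set, the motion is perpendicular to it, and the limit is the projection of the initial state. They also pointed out that the argument breaks down when non-differentiable terms make the set non-affine. With Patrinos, they extended the formula to nonsmooth problems under assumptions that keep the set affine [6, Theorem 3]. For polyhedral terms, [6, Theorem 2] gives exponential convergence but does not identify the limit.

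Sign constraints are among the simplest terms of this kind, and they raise the following question: *When the equilibria do not form an affine set, does any efficiently computable rule locate the limit better than the projection?*

Let $R$ be the distance from the initial state to the equilibria. The projection always lies within distance $R$ of the limit. We prove that replacing $R$ by $\alpha R$, for any fixed $\alpha<1$, is PSPACE-hard. The formula of [5] is therefore exact in the affine case and, unless P = PSPACE, has the optimal worst-case constant for (1) among all polynomial-time rules. We also show that the difficulty comes from fast oscillations. If the *largest* singular value of $E$ is polynomially bounded, the limit admits a fully polynomial approximation scheme, however slowly the flow converges.

Hardness of predicting an algorithm is known for the simplex method [7] and for online gradient descent with discontinuous updates [8]. For differential equations, PSPACE-hardness is known for approximate cycles of general vector fields [9] and for high-precision evaluation of Lipschitz initial value problems [10]. Computability of limits of nonexpansive iterations is studied in [11], and obstructions to describing the output of gradient methods by a regularizer appear in [12]. Our result differs in its scale. The limit of (2) is a 1-Lipschitz function of the initial state, so a computation stored in small differences between states cannot later be amplified. Nevertheless, the hardness persists for errors almost as large as $R$.

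The proof starts from the theorem of Condon, Feigenbaum, Lund, and Shor on games against a random opponent [13]. We evaluate such a game with a cascade of rectifiers, using the textbook fact that a capacitor-input rectifier measures a peak and an inductor-input rectifier measures a mean. Several other ingredients have precedents: encoding logic with large frequencies [14], diode models of constrained optimization [15], and correctors from reiterated homogenization [16].

Section II collects background material. Section III shows that the flow can write the outcome of any polynomial-space computation into its limit. Section IV derives the threshold and the approximation scheme. Section V gives an example, and Section VI concludes.

*Notation:* The Euclidean projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$, and $\overline\sigma(E)$ is the largest singular value of $E$. We regard $\mathbb C^d$ as $\mathbb R^{2d}$ with $\langle a,b\rangle=\operatorname{Re}a^*b$, and write $\mathbb T=\mathbb R/2\pi\mathbb Z$. The operator $\operatorname{av}_l$ is the uniform average over the $l$th bit or angle, and $\operatorname{av}$ averages over all of them.

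## II. Background

*Assumption 1:* Problem (1) is feasible, the data $E,p,q$ and the initial state $z(0)=(x(0),y(0))$ are rational, and $x_i(0)=0$ for $i\in I$.

An *instance* consists of such data together with $I$. Its *size* is its length in binary.

Let $x^\star$ solve (1), and let $\hat x(y):=\Pi_{\mathcal X}(p-E^Ty)$ be the minimizer of $\mathcal L(\cdot\,;y)$. The equilibria of (2) form the nonempty polyhedron

$$\mathcal Z^\star=\{x^\star\}\times\mathcal Y^\star,\qquad \mathcal Y^\star=\{y\,|\,\hat x(y)=x^\star\}.$$

We set $z^\star:=\Pi_{\mathcal Z^\star}(z(0))$ and $R:=\|z(0)-z^\star\|$.

The right-hand side of (2) is the negative of a maximal monotone operator. Hence there is a unique Lipschitz solution, and the norm of its right derivative $\dot z$ is nonincreasing [17, Theorem 3.1]. Any two solutions satisfy

$$\tfrac{\mathrm d}{\mathrm dt}\tfrac12\|z-\tilde z\|^2\le-\|x-\tilde x\|^2.\tag{3}$$

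In particular, the distance to each equilibrium is nonincreasing. Taking first $\tilde z=z^\star$, and then $\tilde z=z(\cdot+h)$ with $h\downarrow0$, gives

$$\int_0^\infty\|x-x^\star\|^2\le\tfrac12R^2,\qquad \int_t^\infty\|\dot x\|^2\le\tfrac12\|\dot z(t)\|^2.\tag{4}$$

These estimates correspond to the two parts of the Lyapunov function in [5].

Let $B\ge1+2\overline\sigma(E)$. Assumption 1 gives $\dot x(0)=\hat x(y(0))-x(0)$, and we always have $\dot y=E(x-x^\star)$. Together with (4) and the monotonicity of $\|\dot z\|$, this yields

$$\|\dot z(0)\|\le BR,\qquad\|\dot z(t)\|\le BR/\sqrt t.\tag{5}$$

Since the operator has a closed graph, every cluster point of $z$ is an equilibrium. By (3), $z(t)$ converges to some $z_\infty\in\mathcal Z^\star$, and

$$\|z_\infty-z^\star\|\le R.\tag{6}$$

*Definition 1:* The *$\alpha$-prediction problem* asks, given an instance, for a rational vector $\hat z$ with $\|\hat z-z_\infty\|\le\alpha R$.

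Convex quadratic programs can be solved exactly in polynomial time [18]. We can therefore compute $x^\star$ and then $z^\star$, which by (6) solves the 1-prediction problem.

We use one result from complexity theory. A *game* is a list of predicates $P_1,\dots,P_M:\{\pm1\}^{2r}\to\{0,1\}$. Its *value* is

$$\max_{\beta_1}\operatorname{av}_2\cdots\max_{\beta_{2r-1}}\operatorname{av}_{2r}\;\frac1M\sum_{b=1}^MP_b(\beta).$$

*Proposition 1 ([13]):* For every language in PSPACE, there is a polynomial-time map from strings to games with the following properties. Each predicate depends on a bounded number of bits and is given by its truth table. The value is $1$ for strings in the language and at most $1/3$ for all other strings.

This is the inclusion $\mathrm{PSPACE}\subseteq\mathrm{RPCD}(\log n,1)$ of [13]. There is one predicate for each outcome of the verifier's coins, and unused bits are inserted to make the moves alternate.

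## III. Polynomial-Space Computation in the Limit of Primal-Dual Dynamics

In this section, we construct instances with $k$ mutually orthogonal equilibria, all at distance $R$ from $z^\star$. The flow ends near the one named by a prescribed computation.

*Theorem 1:* Fix $k\ge2$, $\varepsilon>0$, and a function $c$ from binary strings to $\{1,\dots,k\}$ that is computable in polynomial space. From a string $\zeta$, one can construct in polynomial time an instance with $p=0$ and $q=0$, and distinct coordinate vectors $e_1,\dots,e_k\in\mathcal Z^\star$, such that

$$z^\star=0,\qquad R=1,\qquad\|z_\infty-e_{c(\zeta)}\|\le\varepsilon.$$

The construction can be read as a circuit. All the energy starts in a bank of oscillators whose phases run through the plays of a game. The bank feeds $k$ ladders of diodes, inductors, and capacitors. Each ladder takes means and peaks in turn, so its output voltage reflects the value of one game. The ladder whose game has value $1$ drains the bank into its output capacitor. To prove this, we exhibit a curve that almost satisfies the complementarity conditions, and we use monotonicity to show that the true trajectory stays near it.

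*Proof:* Fix a rational $\delta\in(0,1/10]$, to be chosen at the end in terms of $k$ and $\varepsilon$. The notation $O(\cdot)$ hides absolute constants. The notation $O^*(\cdot)$ hides factors $2^{\mathrm{poly}(|\zeta|)}$, where the polynomial depends only on $c$, $k$, and $\delta$.

**Step 1: The games.** Apply Proposition 1 to the $k$ languages $\{\zeta\,|\,c(\zeta)=i\}$. Play several copies of a game in succession on fresh bits, and take all conjunctions of one predicate from each copy. This raises the value to the corresponding power. With a constant number of copies, game $c(\zeta)$ has value $1$ and every other game has value at most $\delta$.

By adding unused bits and repeating whole lists of predicates, we arrange that all games have the same $r$ and $M$, and that $2M$ is a square. For each $b$, choose a set $W_b\subseteq\{1,\dots,2r\}$ that contains $2r$ and all bits read by the $b$th predicates of the $k$ games. We may take all these sets to have the same constant size $\kappa$.

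We usually suppress the index of the game. We put $\chi=1$ for game $c(\zeta)$ and $\chi=0$ for the others.

**Step 2: From bits to angles.** An angle $\theta_l$ represents the bit $\operatorname{sign}\cos\theta_l$, with $\operatorname{sign}0=1$. Choose a square integer $D\ge2\kappa/\delta^2$ and define the unit vectors

$$\Phi(\phi):=D^{-\kappa/2}\big(\mathrm e^{\sqrt{-1}\,\nu\cdot\phi}\big)_{\nu\in\{1,\dots,D\}^\kappa},\qquad\phi\in\mathbb T^\kappa.$$

Let $\mathcal G$ be the set of $\phi$ with $|\cos\phi_l|\ge\delta/\kappa$ for all $l$. A uniform angle violates this inequality with probability at most $\delta/\kappa$. If $\phi\in\mathcal G$ and $\phi'$ represent different bits in position $l$, summing a geometric series gives

$$|\langle\Phi(\phi),\Phi(\phi')\rangle|\le\frac1{D|\sin\frac{\phi_l-\phi_l'}2|}\le\frac2{D|\cos\phi_l-\cos\phi_l'|}\le\delta.\tag{7}$$

Fix a finite set $\mathcal G_0\subset\mathcal G$ of points with rational sines and cosines, such that every $\phi'\in\mathcal G$ has some $\phi\in\mathcal G_0$ with the same bits and $\langle\Phi(\phi),\Phi(\phi')\rangle\ge1-\delta$. This set does not depend on $\zeta$.

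Let $\mathcal T_b$ consist of the zero vector and those $\Phi(\phi)$, $\phi\in\mathcal G_0$, whose bits satisfy $P_b$. For $\theta\in\mathbb T^{2r}$, define

$$\Phi_b(\theta):=\Phi(\theta_{W_b}),\qquad g_b:=\max_{a\in\mathcal T_b}\langle a,\Phi_b\rangle,$$

$$V_r:=\frac1M\sum_bg_b,\qquad V_{j-1}:=\max_{\theta_{2j-1}}\operatorname{av}_{2j}V_j.$$

The function $V_j$ depends only on $\theta_1,\dots,\theta_{2j}$. All $g_b$ and $V_j$ take values in $[0,1]$ and are $\kappa D$-Lipschitz in the maximum norm. We claim that

$$|V_0-\chi|\le2\delta.\tag{8}$$

By (7), $g_b\le P_b+\delta$, where $P_b$ is evaluated at the bits of $\theta$. This proves (8) for $\chi=0$. For $\chi=1$, choose the odd angles in $\{0,\pi\}$ according to an optimal strategy. All predicates then hold, and each $\theta_{W_b}$ lies in $\mathcal G$ with probability at least $1-\delta$. Hence $V_0\ge(1-\delta)^2$.

**Step 3: The instance.** Let $\Gamma$ and $\Lambda$ be powers of $4$, to be chosen in this order. Put $\theta(t):=(\Lambda t,\Lambda^2t,\dots,\Lambda^{2r}t)$. Then

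$$\tfrac{\mathrm d}{\mathrm dt}\Phi_b(\theta(t))=J_b\Phi_b(\theta(t))$$

for a diagonal matrix $J_b$ with purely imaginary entries. Since $2r\in W_b$, we have $\|J_b^{-1}\|\le\Lambda^{-2r}$.

The variables and their weights are listed below. The first row is shared by all games. The other rows form a *ladder*, of which there is one for each game.

| Primal variable | Weight | Dual variable | Weight |
|---|---|---|---|
| $\xi_b\in\mathbb C^{D^\kappa}$ | $1/(2M)$ | $\eta_b\in\mathbb C^{D^\kappa}$ | $1/(2M)$ |
| $d_{b,a}\ge0,\ a\in\mathcal T_b$ | $\mu=\Lambda^{-2r-1}$ | $v_b$ | $\mu$ |
| $s_j\ge0,\ 1\le j\le r$ | $L_j=\Gamma\Lambda^{-2j}$ | $u_j,\ 0\le j<r$ | $C_j=\Gamma^{-1}\Lambda^{-2j}$ |
| $s_0\ge0$ | $L_0=1$ | $w$ | $1$ |

The entries of $x$ and $y$ are these variables multiplied by the square roots of their weights. All these square roots are rational. With the abbreviations $u_{-1}:=w$ and $u_r:=\frac1M\sum_bv_b$, define the rational matrix $E_0$ by

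$$\langle y,E_0x\rangle=\frac1{2M}\sum_b\langle\eta_b,J_b\xi_b\rangle+\sum_{\text{ladders}}\Big[\sum_{b,a}d_{b,a}\big(v_b-\langle a,\eta_b\rangle\big)+\sum_{j=0}^rs_j(u_{j-1}-u_j)\Big].$$

Take $E=E_0/\delta$, $p=0$, and $q=0$. Rescaling time does not change the limit, and it turns (2) into

$$\dot x\in-\delta x-E_0^Ty-\mathcal N_{\mathcal X}(x),\qquad\dot y=E_0x.\tag{9}$$

Without the damping $-\delta x$ and the normal cone, these equations read

$$\dot\xi_b=J_b\eta_b,\qquad\dot\eta_b=J_b\xi_b-2M\sum_{\text{ladders}}\sum_ad_{b,a}\,a\tag{10a}$$

$$L_j\dot s_j=u_j-u_{j-1},\qquad\mu\dot d_{b,a}=\langle a,\eta_b\rangle-v_b\tag{10b}$$

$$\dot w=s_0,\qquad C_j\dot u_j=s_{j+1}-s_j,\qquad\mu\dot v_b=\sum_ad_{b,a}-s_r/M.\tag{10c}$$

Initially, $\xi_b=\eta_b=\Phi(0)$ and all other variables vanish, so $\|z(0)\|=1$. Every equilibrium has $x=0$ and, since $J_b$ is invertible, $\eta_b=0$. Thus $z(0)$ is orthogonal to $\mathcal Z^\star$, which contains the origin. It follows that $z^\star=0$, $R=1$, and $\|z(t)\|\le1$ for all $t$.

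Let $e_i$ be the coordinate vector of $w$ in ladder $i$. It is an equilibrium, because the only nonzero force at $e_i$ pushes $s_0$ against its bound.

The remaining objects serve only the analysis. The reduction does not compute them.

**Step 4: Nominal voltages and currents.** Let $\gamma:=\delta/r$. Convolve $g_b$ and $V_j$ with a common smooth product kernel of width $\gamma/(\kappa D)$. The results $\tilde g_b$ and $\tilde V_j$ are within $\gamma$ of the originals. They remain $[0,1]$-valued and $\kappa D$-Lipschitz, and they depend on the same angles. Their partial derivatives of order at most four are $O^*(1)$. Moreover, $\tilde V_0=V_0$ and $\tilde V_r=\frac1M\sum_b\tilde g_b$.

On any probability space, the density $K$ proportional to $\mathrm e^{\tau A}$ satisfies

$$\operatorname{av}(KA)\ge\tau^{-1}\log\operatorname{av}\mathrm e^{\tau A}\tag{11}$$

because $\operatorname{av}(K\log K)\ge0$. We use this inequality twice.

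First, let $\pi_{b,a}(\theta)$, $a\in\mathcal T_b$, be probability weights proportional to $\exp(\tau'\langle a,\Phi_b\rangle)$, with $\tau'=\delta^{-1}\log(1+|\mathcal G_0|)$. Then $\bar a_b:=\sum_a\pi_{b,a}a$ satisfies

$$\|\bar a_b\|\le1,\qquad\langle\bar a_b,\Phi_b\rangle\ge g_b-\delta.\tag{12}$$

Second, for $1\le j\le r$, let

$$A_j:=\operatorname{av}_{2j}\tilde V_j,\qquad K_j:=\frac{\mathrm e^{\tau A_j}}{\operatorname{av}_{2j-1}\mathrm e^{\tau A_j}},\qquad\tau:=\frac2\gamma\log\frac{2\pi\kappa D}\gamma.$$

As a function of $\theta_{2j-1}$, $A_j$ is within $\gamma/2$ of its maximum on a fraction at least $\gamma/(2\pi\kappa D)$ of the circle. That maximum is within $2\gamma$ of $\tilde V_{j-1}$. Hence, using (11),

$$A_j\le\tilde V_{j-1}+2\gamma,\qquad\operatorname{av}_{2j-1}(K_jA_j)\ge\tilde V_{j-1}-3\gamma.\tag{13}$$

The product $Q_j:=K_1\cdots K_j$ is a probability density that depends only on $\theta_1,\dots,\theta_{2j-1}$, and $Q_j\ge\mathrm e^{-\tau r}$. Iterating (13) and using (8), we obtain

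$$\operatorname{av}(Q_rV_r)\ge V_0-3r\gamma-\gamma\ge1-6\delta\qquad\text{if }\chi=1.\tag{14}$$

We work on $[0,T]$ with $T:=\pi/\sqrt2$. The function $\rho(t):=\frac12(1+\cos\sqrt2t)$ decreases there from $1$ to $0$ and satisfies $-\ddot\rho=2\rho-1$. Define

$$S_0:=\delta-\chi\dot\rho\in[\delta,1],\qquad\bar w:=9\delta+\delta t+\chi(1-\rho),$$

$$\bar v_b:=\rho\tilde g_b+3\gamma,\qquad U_j:=\rho\tilde V_j+3\gamma(r+1-j),\quad0\le j\le r.$$

Note that $U_r=\frac1M\sum_b\bar v_b$. The nominal slacks are

$$\begin{aligned}N_0&:=\dot S_0-U_0+\bar w=\rho(\chi-V_0)-3\gamma(r+1)+9\delta+\delta t\\ N_j&:=U_{j-1}-\operatorname{av}_{2j}U_j=\rho(\tilde V_{j-1}-A_j)+3\gamma,\qquad 1\le j\le r.\end{aligned}$$

By (8) and (13),

$$\delta\le N_0\le14\delta,\qquad N_j\ge\gamma,\qquad\operatorname{av}(Q_jN_j)\le6\gamma.\tag{15}$$

Write $\partial_0=\partial/\partial t$ and $\partial_l=\partial/\partial\theta_l$. For $l\ge1$, let $\partial_l^{-1}F$ be the antiderivative of $F-\operatorname{av}_lF$ in $\theta_l$ that has zero mean. For $1\le j\le r$, define

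$$H_j:=S_{j-1}+\Gamma^{-1}\partial_{2j-2}U_{j-1},\qquad S_j:=K_jH_j+\Gamma^{-1}\partial_{2j}^{-1}U_j.\tag{16}$$

Besides $t$, the function $H_j$ depends only on the first $2j-2$ angles, and $S_j$ only on the first $2j$. Therefore

$$\Gamma\,\partial_{2j}S_j=U_j-\operatorname{av}_{2j}U_j.\tag{17}$$

Unrolling (16) gives $S_j=S_0Q_j+O^*(1/\Gamma)$, while $S_0Q_j\ge\delta\mathrm e^{-\tau r}$. We can thus fix $\Gamma=4^{\mathrm{poly}(|\zeta|)}\ge4r/\delta^2$ such that

$$\tfrac12S_0Q_j\le S_j\le2S_0Q_j,\qquad1\le j\le r.\tag{18}$$

The functions constructed in this step do not depend on $\Lambda$, and their partial derivatives of order at most three are $O^*(1)$. From now on, $\Gamma$ is absorbed into $O^*(\cdot)$. We take $\Lambda=4^{\mathrm{poly}(|\zeta|)}$ so large that each of the finitely many types of $O^*(1/\Lambda)$ terms below is at most $\delta\gamma\,\mathrm e^{-\tau r}/(4M)$. The instance then has polynomial size and can be written down in polynomial time.

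**Step 5: A reference curve.** We define the reference variables as functions of $(t,\theta)$ and evaluate them at $\theta=\theta(t)$. A dot thus stands for the operator $\sum_{l=0}^{2r}\Lambda^l\partial_l$. If $F$ depends only on $t,\theta_1,\dots,\theta_l$, then

$$\Lambda^{-l}\dot F=\partial_lF+\sum_{l'<l}\Lambda^{l'-l}\partial_{l'}F.\tag{19}$$

In each ladder, keep $\bar w$ and $\bar v_b$ from Step 4, put $\bar s_0:=S_0$, and define, for $1\le j\le r$,

$$\begin{aligned}\bar u_{j-1}&:=U_{j-1}+\Lambda^{-1}\Gamma H_j\,\partial_{2j-1}^{-1}K_j+\Lambda^{-2}\partial_{2j}^{-1}\partial_{2j}^{-1}U_j\\ \bar s_j&:=\bar s_{j-1}+C_{j-1}\dot{\bar u}_{j-1}\\ \bar d_{b,a}&:=\pi_{b,a}\,(\bar s_r/M+\mu\dot{\bar v}_b).\end{aligned}$$

Equations (10c) then hold exactly. Apply (19) to the three terms of $\bar u_{j-1}$, with $l=2j-2$, $2j-1$, and $2j$. This gives

$$\begin{aligned}C_{j-1}\dot{\bar u}_{j-1}&=\Gamma^{-1}\partial_{2j-2}U_{j-1}+H_j(K_j-1)+\Gamma^{-1}\partial_{2j}^{-1}U_j+O^*(1/\Lambda)\\&=S_j-S_{j-1}+O^*(1/\Lambda).\end{aligned}$$

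The remainder depends only on $t,\theta_1,\dots,\theta_{2j}$. By (19), its first partial derivatives are also $O^*(1/\Lambda)$. Consequently, the estimates

$$\bar s_j=S_j+O^*(1/\Lambda),\qquad\bar d_{b,a}=\pi_{b,a}\big(S_r/M+O^*(1/\Lambda)\big)\tag{20}$$

hold together with their first partial derivatives. By (18), all $\bar s_j$ and $\bar d_{b,a}$ are nonnegative. A second use of (19), combined with (17), yields

$$L_j\dot{\bar s}_j=U_j-\operatorname{av}_{2j}U_j+O^*(1/\Lambda)\quad(j\ge1),\qquad\mu\dot{\bar d}_{b,a}=O^*(1/\Lambda).\tag{21}$$

For the oscillators, use the ladder with $\chi=1$ to define

$$\bar\rho:=\rho-\sum_{j=0}^{r-1}C_j\bar u_j,\qquad\bar\eta_b:=\bar\rho\,\Phi_b,\qquad\bar\xi_b:=\bar\rho\,\Phi_b-\dot{\bar\rho}\,J_b^{-1}\Phi_b.$$

We have $|\bar u_j|\le2$ and $\sum_jC_j\le2/\Gamma$. Together with (10c), this gives, in that ladder,

$$|\bar\rho-\rho|\le\gamma,\qquad\dot{\bar\rho}=\delta-\bar s_r.\tag{22}$$

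Let $\bar z(t)=(\bar x(t),\bar y(t))$ be the resulting curve in the weighted coordinates.

**Step 6: Distance to the true trajectory.** We estimate the quantities that appear in Lemma 1 of the Appendix.

*Slacks.* Let $\lambda_j$ and $\lambda_{b,a}$ be the left sides of (10b) minus the right sides, evaluated along $\bar z$. By (21), and by the definition of $N_0$ when $j=0$,

$$\lambda_j=N_j+O^*(1/\Lambda),\qquad\lambda_{b,a}=\bar v_b-\bar\rho\langle a,\Phi_b\rangle+O^*(1/\Lambda).$$

By (22), $\bar v_b-\bar\rho\langle a,\Phi_b\rangle$ exceeds the nonnegative number $\rho(g_b-\langle a,\Phi_b\rangle)$ by an amount between $\gamma$ and $5\gamma$. Together with (15), this shows that all slacks are nonnegative.

Using (12) and (20), the contribution of one ladder to the complementarity gap $\langle\bar x,\lambda\rangle$ is

$$\sum_j\bar s_j\lambda_j+\sum_{b,a}\bar d_{b,a}\lambda_{b,a}\le\sum_{j=0}^rS_jN_j+6\delta S_r+O^*(1/\Lambda).$$

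By (15) and (18), the leading terms have average at most $14\delta+12r\gamma+12\delta=38\delta$ over the torus. Lemma 2 converts this average into a time integral, so

$$\int_0^T\langle\bar x,\lambda\rangle\,\mathrm dt=O(k\delta).\tag{23}$$

*Residuals.* It remains to consider (10a). Direct differentiation gives

$$\dot{\bar\xi}_b-J_b\bar\eta_b=-\ddot{\bar\rho}\,J_b^{-1}\Phi_b,\qquad\dot{\bar\eta}_b-J_b\bar\xi_b=2\dot{\bar\rho}\,\Phi_b.$$

By (21) and (22), the first expression has norm at most $\Lambda^{-2r}|\dot{\bar s}_r|=O(1/\Gamma)$. By (20) and (22), the residual in the equation for $\eta_b$ is

$$2\delta\Phi_b+2\big[S_r(\bar a_b-\Phi_b)\big]_{\chi=1}+2\sum_{\chi=0}S_r\bar a_b+O^*(1/\Lambda)$$

where the subscripts select the ladders. From (12), we have $\|\bar a_b-\Phi_b\|^2\le2(1-g_b+\delta)$. The full residual $\psi$, in the weighted coordinates, therefore satisfies

$$\|\psi\|\le2\big[S_r\sqrt{1-V_r+\delta}\,\big]_{\chi=1}+2\sum_{\chi=0}S_r+O(\delta).$$

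By (14), (18), and Jensen's inequality, the bracket has average at most $2\sqrt{7\delta}$. When $\chi=0$, we have $S_0=\delta$ and thus $\operatorname{av}S_r\le2\delta$. These functions are $O^*(1)$-bounded and $O^*(1)$-Lipschitz, so Lemma 2 gives

$$\int_0^T\|\psi\|\,\mathrm dt=O(k\sqrt\delta).\tag{24}$$

*Endpoints.* In each ladder, the variables $\bar u_j$ contribute at most $8/\Gamma\le2\delta^2$ to $\|\bar z\|^2$. The variables $\bar v_b$, $\bar d_{b,a}$, and $\bar s_j$ with $j\ge1$ contribute $O^*(1/\Lambda)$. At both endpoints $\bar s_0=\delta$, while $\bar w(0)=9\delta$ and $\bar w(T)=\chi+O(\delta)$. Finally, $\bar\xi_b$ and $\bar\eta_b$ equal $\rho\Phi_b+O(\delta)$, with $\rho(0)=1$ and $\rho(T)=0$. Hence

$$\|\bar z(0)-z(0)\|=O(k\delta),\qquad\|\bar z(T)-e_{c(\zeta)}\|=O(k\delta).\tag{25}$$

Lemma 1 and (23)–(25) give $\|z(T)-e_{c(\zeta)}\|=O(k\sqrt\delta)$. Since $e_{c(\zeta)}$ is an equilibrium, (3) extends this bound to all $t\ge T$. Taking $\delta$ small enough completes the proof. ■

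## IV. The Threshold for Predicting the Limit

With $k=2$, Theorem 1 already shows that $\alpha$-prediction is hard for $\alpha<1/\sqrt2$. Larger values of $k$ close the gap to (6).

*Theorem 2:* Fix $\alpha>0$. If $\alpha\ge1$, the projection $z^\star$ solves the $\alpha$-prediction problem in polynomial time. If $\alpha<1$, the problem is PSPACE-hard under polynomial-time Turing reductions, even for instances with $p=0$, $q=0$, and $R=1$.

*Proof:* The first claim was shown in Section II. For the second, choose a rational $\alpha'\in(\alpha,1)$ and an integer $k\ge3$ with $1-1/k>\alpha'^2$. Given any $c$ as in Theorem 1, apply that theorem with $\varepsilon=\alpha'-\alpha$. An $\alpha$-prediction $\hat z$ then satisfies $\|\hat z-e_{c(\zeta)}\|\le\alpha'$.

On the other hand, the mean squared distance to $e_1,\dots,e_k$ is smallest at their centroid, so

$$\frac1k\sum_{i=1}^k\|\hat z-e_i\|^2\ge1-\frac1k>\alpha'^2.$$

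The index of a vector $e_i$ farthest from $\hat z$ therefore differs from $c(\zeta)$. Thus one prediction excludes one wrong value of $c(\zeta)$. By Lemma 3, this suffices to decide every language in PSPACE in polynomial time. ■

The matrices in Theorem 1 have exponentially large norm. The next result shows that no polynomial bound on the norm is possible unless P = PSPACE. It also places the prediction problem in polynomial space.

*Theorem 3:* Let Assumption 1 hold. There is an algorithm that, given an instance and an accuracy $\alpha\in(0,1)$, solves the $\alpha$-prediction problem in time polynomial in the size of the instance, $\overline\sigma(E)$, and $1/\alpha$. It uses space polynomial in the size and $\log(1/\alpha)$.

*Proof:* If $R=0$, return $z(0)$. Otherwise $|\log R|$ is polynomially bounded in the size, because $z^\star$ is computable in polynomial time. The primal limit is $x^\star$, so only $y_\infty$ is needed. Let $\varepsilon:=1/\lceil8/\alpha\rceil$ and $B:=1+2\lceil\|E\|_F\rceil$, where $\|E\|_F\le\sqrt n\,\overline\sigma(E)$ is the Frobenius norm.

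*The initial phase.* Put $t_0:=(B/\varepsilon)^2$, so that $\|\dot z(t_0)\|\le\varepsilon R$ by (5). The implicit Euler method with $n_0$ equal steps approximates $z(t_0)$ with error at most $2t_0\|\dot z(0)\|/\sqrt{n_0}$ [19]. Taking $n_0=4(B/\varepsilon)^6$, we obtain $y_0$ with $\|y_0-y(t_0)\|\le\varepsilon R$. In particular, $\mathbf{dist}(y_0,\mathcal Y^\star)\le2R$.

*Reduction to a gradient flow.* The function $\varphi(y):=-\mathcal L(\hat x(y);y)$ is convex, and its set of minimizers is $\mathcal Y^\star$. Its gradient $q-E\hat x(y)$ is $B^2$-Lipschitz. Let $\tilde y$ be the gradient flow of $\varphi$ with $\tilde y(t_0)=y_0$, and let $\tilde x:=\hat x(\tilde y)$.

Equation (2) gives $x=\Pi_{\mathcal X}(p-E^Ty-\dot x)$. Since $\Pi_{\mathcal X}$ is firmly nonexpansive,

$$\tfrac{\mathrm d}{\mathrm dt}\tfrac12\|y-\tilde y\|^2=\langle E^T(y-\tilde y),x-\tilde x\rangle\le-\|x-\tilde x\|^2-\langle\dot x,x-\tilde x\rangle\le\tfrac14\|\dot x\|^2.$$

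By (4), it follows that

$$\|y(t)-\tilde y(t)\|\le2\varepsilon R\qquad\text{for all }t\ge t_0.\tag{26}$$

*Long steps.* We follow $\tilde y$ by proximal steps $y_l=y_{l-1}-h_l\nabla\varphi(y_l)$. We start with $h_1=(\varepsilon/B)^2$ and double the step after each block of $\varepsilon^{-2}$ steps. The gaps $\Delta_l:=\varphi(y_l)-\min\varphi$ are nonincreasing, and $\Delta_0\le2B^2R^2$. For $y'\in\mathcal Y^\star$, convexity gives $2h_l\Delta_l\le\|y_{l-1}-y'\|^2-\|y_l-y'\|^2$. Hence $\sum_lh_l\Delta_l\le2R^2$.

We bound the error as in [20]. Let $\hat y(t)$ be the piecewise linear interpolant of the iterates. On step $l$, convexity gives $\frac{\mathrm d}{\mathrm dt}\frac12\|\hat y-\tilde y\|^2\le\varphi(\hat y)-\varphi(y_l)$. Integrating, and using convexity once more, we obtain

$$\|\hat y(t)-\tilde y(t)\|^2\le\sum_lh_l(\Delta_{l-1}-\Delta_l)\le h_1\Delta_0+2\varepsilon^2\sum_lh_l\Delta_l\le6\varepsilon^2R^2.\tag{27}$$

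For the middle inequality, telescope within each block, and bound the gap at the start of each later block by the mean gap in the preceding one.

*Termination.* Strong convexity of $\mathcal L(\cdot\,;y_l)$ gives $\|\hat x(y_l)-x^\star\|^2\le2\Delta_l\le4R^2/h_l$. The set $\mathcal Y^\star$ is described by the inequalities $(p-E^Ty)_i\le0$ for $i\in I$ with $x_i^\star=0$, and by the equations $(p-E^Ty)_i=x_i^\star$ for all other $i$. Once $\|\hat x(y_l)-x^\star\|$ is smaller than every positive entry of $x^\star$, it equals the norm of the residual of this system.

The distance to a nonempty rational polyhedron is at most $2^{\mathrm{poly}(\mathrm{size})}$ times the residual; see [21] and [22, Ch. 10]. Hence, after $\mathrm{poly}(\mathrm{size})+O(\log(1/\varepsilon))$ blocks, $y_l$ is within $\varepsilon R$ of some $y'\in\mathcal Y^\star$. Since $\|\tilde y(t)-y'\|$ is nonincreasing, (26) and (27) give

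$$\|y_\infty-y_l\|\le(4+\sqrt6)\varepsilon R\le7\varepsilon R.$$

Each step in either phase is a nonexpansive map that is evaluated by solving one convex quadratic program. Rounding errors therefore add at most linearly. Keeping $\mathrm{poly}(\mathrm{size},\log(1/\varepsilon))$ bits makes their total at most $\varepsilon R$. Only the current iterate and the counters need to be stored, which proves both resource bounds. ■

*Remark 1:* The last two parts of the proof approximate the limit of the dual gradient flow $\dot y=-\nabla\varphi(y)$, relative to its initial distance from $\mathcal Y^\star$, in time polynomial in the size and $1/\alpha$ alone. Unless P = PSPACE, Theorem 2 thus has no counterpart for that flow. The hardness at this scale is a consequence of evolving the primal and dual variables together.

## V. An Example

The energy transfer behind the function $\rho$ in Section III can be seen with one primal variable. Let $E=a\,[-1\;\;1]^T$ with $a>1/\sqrt8$, and take $p=0$, $q=0$, $x(0)=0$, and $y(0)=(1,0)$.

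Without a sign constraint, $\mathcal Y^\star$ is the line $y_1=y_2$, and by [5] the limit is $(\frac12,\frac12)$. With the constraint $x\ge0$, $\mathcal Y^\star$ is the half-plane $y_1\le y_2$. The projection is unchanged, and $R=1/\sqrt2$.

The sum $y_1+y_2$ is conserved. While $x>0$, the difference $u=y_1-y_2$ obeys

$$\ddot u+\dot u+2a^2u=0,\qquad u(0)=1,\quad\dot u(0)=0.$$

The flow stops when $x=-\dot u/(2a)$ first returns to zero. Consequently,

$$\|z_\infty-z^\star\|=R\exp\big(-\pi/\sqrt{8a^2-1}\big).$$

As $a\to\infty$, the dual limit tends to $(0,1)$ and (6) becomes tight. In Section III, the amplitude of the oscillators plays the role of $y_1$, and the games decide which of the $k$ outputs plays the role of $y_2$.

## VI. Concluding Remarks

For least-norm problems with equality and sign constraints, the projection of the initial state predicts the limit of the primal-dual gradient flow to within the initial distance to the equilibria. Improving this guarantee by any constant factor is PSPACE-hard. A fully polynomial approximation scheme exists, under Assumption 1, when the largest singular value of the constraint matrix is polynomially bounded. The hardness is a worst-case statement about the selected multiplier, since the minimizer itself is easy to compute. Our construction uses polynomially many sign constraints, and we leave open the complexity when their number is fixed.

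## Appendix

*Lemma 1:* Let $z$ solve (9) with $\|z(t)\|\le1$. Let $\bar z=(\bar x,\bar y)$ be continuously differentiable on $[0,T]$, with $\bar x(t)\in\mathcal X$ and

$$\dot{\bar z}=(-E_0^T\bar y+\lambda,\;E_0\bar x)+\psi$$

where $\lambda$ and $\psi$ are continuous, and $\lambda(t)\ge0$ vanishes outside $I$. Then

$$\|z(T)-\bar z(T)\|\le\|z(0)-\bar z(0)\|+\Big(2\int_0^T\langle\bar x,\lambda\rangle\Big)^{1/2}+2\int_0^T(\delta+\|\psi\|).$$

*Proof:* In the derivative of $\frac12\|z-\bar z\|^2$, the terms containing $E_0$ cancel. The normal cone contributes a nonpositive term because $\bar x\in\mathcal X$, and $\langle x,\lambda\rangle\ge0$. Hence

$$\tfrac{\mathrm d}{\mathrm dt}\tfrac12\|z-\bar z\|^2\le\langle\bar x,\lambda\rangle+(\delta+\|\psi\|)\,\|z-\bar z\|.$$

The number $Y:=\max_{[0,T]}\|z-\bar z\|$ therefore satisfies

$$Y^2\le\|z(0)-\bar z(0)\|^2+2\int_0^T\langle\bar x,\lambda\rangle+2Y\int_0^T(\delta+\|\psi\|).$$

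Solving this quadratic inequality gives the claim. ■

*Lemma 2:* Let $F:[0,T]\times\mathbb T^{2r}\to\mathbb R$ satisfy $|F|\le G$ and be $G$-Lipschitz in the maximum norm. If $\theta_l(t)=\Lambda^lt$ with $\Lambda\ge1$, then

$$\Big|\int_0^TF(t,\theta(t))\,\mathrm dt-\int_0^T\operatorname{av}F(t,\cdot)\,\mathrm dt\Big|\le\frac{8\pi r(T+1)G}\Lambda.$$

*Proof:* Let $F_l:=\operatorname{av}_{l+1}\cdots\operatorname{av}_{2r}F$, which obeys the same bounds as $F$. Split $[0,T]$ into full periods of $\theta_l$ and a remainder of length at most $2\pi/\Lambda$. During one period, each of $t,\theta_1,\dots,\theta_{l-1}$ moves by at most $2\pi/\Lambda$. Freezing these arguments changes $F_l$ and $F_{l-1}$ by at most $2\pi G/\Lambda$ each, and makes their integrals over the period equal. Their integrals over $[0,T]$ thus differ by at most $4\pi(T+1)G/\Lambda$. Summing over $l=1,\dots,2r$ gives the result. ■

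The last lemma uses the pruning technique developed for approximable and membership comparable sets [23], [24].

*Lemma 3:* Fix $k\ge3$. There is a function $c$ with values in $\{1,\dots,k\}$, computable in polynomial space, with the following property. Given any oracle that returns an element of $\{1,\dots,k\}\setminus\{c(\zeta)\}$ on input $\zeta$, every language in PSPACE is decidable in polynomial time.

*Proof:* Let $\zeta$ encode a list of closed quantified Boolean formulas and $k$ disjoint groups of *candidates*. A candidate assigns a truth value to each listed formula. Let $c(\zeta)$ be the index of the group containing the correct assignment, and let $c(\zeta)=1$ if there is no such group or the input is malformed.

Suppose that a set of at least $k$ candidates contains the correct one. We can split it into $k$ nonempty groups and discard the group named by the oracle. Repeating this *prunes* the set to fewer than $k$ candidates and keeps the correct one.

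It suffices to decide a closed prenex formula $F$ with $n'$ variables, since this problem is PSPACE-complete. A formula has *depth* $j$ if it arises from $F$ by fixing the first $j$ variables. After stage $j$, we hold fewer than $k$ candidates, including the correct one, with the following invariant: any two that disagree on $F$ also disagree on a listed formula of depth $j$. At stage $0$, the list consists of $F$ and there are two candidates.

To pass to stage $j+1$, select one such formula of depth $j$ for each pair that disagrees on $F$. Append its two children, obtained by fixing the next variable. Extend every candidate in all ways that make each selected formula the conjunction or disjunction of its children, as its quantifier requires. This creates at most $k2^{k^2}$ candidates, which we prune. Two candidates that disagree on a selected formula must disagree on one of its children, so the invariant persists.

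Formulas of depth $n'$ contain no variables. Discard the candidates that evaluate any of them incorrectly. By the invariant, the survivors agree on $F$, and the correct candidate is among them. ■

## References

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-linear Programming*. Stanford Univ. Press, 1958.

[2] A. Cherukuri, E. Mallada, and J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Systems Control Lett.*, vol. 87, pp. 10–15, 2016.

[3] R. Goebel, "Stability and robustness for saddle-point dynamics through monotone mappings," *Systems Control Lett.*, vol. 108, pp. 16–22, 2017.

[4] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Contr. Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

[5] I. K. Ozaslan and M. R. Jovanović, "On the global exponential stability of primal-dual dynamics for convex problems with linear equality constraints," in *Amer. Control Conf.*, 2023.

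[6] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969, 2024.

[7] J. Fearnley and R. Savani, "The complexity of the simplex method," in *ACM Symp. Theory Comput.*, 2015.

[8] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," in *Conf. Learning Theory*, 2019.

[9] C. H. Papadimitriou and N. K. Vishnoi, "On the computational complexity of limit cycles in dynamical systems," arXiv:1511.07605, 2015.

[10] A. Kawamura, "Lipschitz continuous ordinary differential equations are polynomial-space complete," *Comput. Complexity*, vol. 19, no. 2, pp. 305–332, 2010.

[11] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," arXiv:1506.05127, 2015.

[12] A. Dauber, M. Feder, T. Koren, and R. Livni, "Can implicit bias explain generalization? Stochastic convex optimization as a case study," in *Adv. Neural Inf. Process. Syst.*, 2020.

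[13] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, vol. 26, no. 2, pp. 369–400, 1997.

[14] D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoret. Comput. Sci.*, vol. 31, pp. 125–138, 1984.

[15] J. B. Dennis, *Mathematical Programming and Electrical Networks*. MIT Press, 1959.

[16] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

[17] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[18] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, no. 5, pp. 223–228, 1980.

[19] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.*, vol. 93, no. 2, pp. 265–298, 1971.

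[20] R. H. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," *Comm. Pure Appl. Math.*, vol. 53, no. 5, pp. 525–589, 2000.

[21] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, pp. 263–265, 1952.

[22] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[23] R. Beigel, M. Kummer, and F. Stephan, "Approximable sets," *Inform. and Comput.*, vol. 120, no. 2, pp. 304–314, 1995.

[24] M. Ogihara, "Polynomial-time membership comparable sets," *SIAM J. Comput.*, vol. 24, no. 5, pp. 1068–1081, 1995.
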